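# One Pair at a Time: A Short Proof of the Approximation Guarantees for Interaction-Loss Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of clustering a probabilistic graph so as to minimize the expected loss of interaction between its vertices. Mandaglio, Tagarelli and Gullo proved that their MIL algorithm is an expected 5-approximation whenever a certain constant of the input is nonnegative, and a 2-approximation under a further condition. Their proofs reduce to the bad-triangle analysis of weighted correlation clustering. We give a self-contained proof of both guarantees from one identity and one short lemma. The lemma needs no triangle packing, no classification of triangles and no weights: a quantity that is at most $k$, and is nonzero with probability at most $1/k$, has expectation at most one. The same argument weakens the condition for factor 2 and gives a constant factor for the degree-based variant D-MIL.

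## CCS CONCEPTS

• **Theory of computation → Approximation algorithms analysis**; • **Mathematics of computing → Graph algorithms**.

## KEYWORDS

interaction loss, correlation clustering, pivot algorithms

## 1 INTRODUCTION

How strongly two members of a network interact often depends on whether they are placed in the same group. Mandaglio *et al.* [10] model this by giving each linked pair two distributions of interaction strength, one for each case, and ask for the clustering that loses the least interaction in expectation. Their linear-time algorithm, MIL, repeatedly draws a random pivot and groups it with the remaining vertices that gain from joining it.

Their main result [10, Theorem 5] is that MIL is an expected 5-approximation if a constant $K$ of the input is nonnegative. The proof builds an auxiliary correlation-clustering instance and invokes the weighted analysis of Ailon *et al.* [1], where most of the work lies. In this work, we replace both the reduction and that analysis with a direct argument.

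**Applications.** The result of [10] covers tasks such as content recommendation and team formation. Our proof also applies to correlation clustering itself, where it recovers the factors 3 (unweighted) and 5 (probability constraint) of [1].

**Contributions.** Our proofs use no external results. We contribute the following:

- We prove the factor-5 guarantee at full strength, by charging each extra mistake of MIL directly to a mistake of the optimum (Lemma 1 and Theorem 1).
- We derive the factor-2 guarantee [10, Theorem 6] from the same lemma, without its sign assumption (Theorem 2).
- We show that D-MIL is an expected 11-approximation when $K\ge 0$ (Theorem 3). Its analysis was left open in [10].

## 2 RELATED WORK

**Triangle-based analyses.** The pivot algorithm and the analysis closest to ours are due to Ailon *et al.* [1]. They attach an event to each *bad triangle*, i.e., a triple with exactly two positive pairs, and turn the probabilities of these events into a fractional packing. A second approach compares the two costs round by round, summing over triples [7, 12]. Both remain in use in recent work [4, 9]. We share with [1] the two basic facts that all remaining vertices are equally likely pivots and that each pair is decided once. The difference is that we apply them to a single pair, and never express either cost as a sum over triangles.

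**Distance from a fixed clustering.** Ailon and Liberty [2] show that pivoting returns a clustering whose expected distance from any fixed clustering is at most twice that of the input. The inequality in our Lemma 1 follows from their result, and can also be extracted from the packing of [1]. What we contribute is its short proof and its use for the weighted guarantees. Conditioning on the first center that touches a pair is a standard device for random partitions, e.g., in [5]. We use the term *settled* as in [6].

**Weighted instances.** Bansal *et al.* [3] round each weight to its majority sign, using the fact that a pair clustered against its majority costs at least $1/2$. We use this fact too, as does [1]. Their black-box reduction turns factor 3 into factor 7, rather than 5. The shift of the objective by $K$ comes from [10], and further global conditions on the weights are studied in [11].

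## 3 PROBLEM DEFINITION

We are given a graph $(V,E)$ in which every edge $uv$ carries two distributions $p^+_{uv},p^-_{uv}$ of nonnegative interaction strengths. The first applies if $u$ and $v$ share a cluster, and the second applies otherwise. Let $a_{uv}$ and $b_{uv}$ be their respective means, with $a_{uv}=b_{uv}=0$ on the set $\overline E$ of non-edges. Unless stated otherwise, a *pair* is an unordered pair of distinct vertices, linked or not.

Let $M>0$ be an upper bound on all strengths, so that $0\le a_{uv},b_{uv}\le M$. (In [10] the bound is strict, which we do not need.) The loss of a pair is $M$ minus its strength. By linearity of expectation, the problem of [10] reads as follows.

**Problem 1** (Min-Interaction-loss-Clustering [10]). *Find a clustering $C:V\to\mathbb N$ that minimizes*

$$\bar\ell(C)=\sum_{uv:\;C(u)=C(v)}(M-a_{uv})\;+\sum_{uv:\;C(u)\ne C(v)}(M-b_{uv}).$$

We write $\mathrm{OPT}$ for the minimum and, for pairs $e$, set

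$$\delta_e=|a_e-b_e|\le M,\qquad K=\sum_e\frac{M-a_e-b_e}{2}.$$

**Definition 1** (Violated pair). *A pair $e$ is* positive *if $a_e>b_e$, and* negative *otherwise. A clustering* violates *the positive pairs it separates and the negative pairs it joins.*

A pair loses $M-\min\{a_e,b_e\}$ if it is violated, and $M-\max\{a_e,b_e\}$ otherwise. Subtracting its term of $K$ gives

$$\bar\ell(C)-K=\sum_{e\text{ violated}}\frac{M+\delta_e}{2}\;+\sum_{e\text{ not violated}}\frac{M-\delta_e}{2}.\tag{1}$$

## 4 ALGORITHMS

### 4.1 Uniform pivot sampling

**The MIL algorithm.** Let $N(u)$ consist of $u$ and all $v$ such that $uv$ is positive. Algorithm 1 restates MIL in this notation. The test in [10] is written as $\tau^+_{uv}>\tau^-_{uv}$, for auxiliary weights with $\tau^+_{uv}-\tau^-_{uv}=(a_{uv}-b_{uv})/M$, so it selects the same vertices.

> **Algorithm 1** MIL [10]
>
> 1. $R\leftarrow V$
> 2. **while** $R\neq\emptyset$ **do**
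> 3. &emsp;draw a pivot $u$ uniformly from $R$
> 4. &emsp;output the cluster $R\cap N(u)$ and remove it from $R$

A pair is *settled* in the first round that removes at least one of its vertices. The output joins the pair exactly when that round removes both.

**Theoretical basis.** Fix an optimal clustering $C^*$, and let $C$ be the output of the algorithm. Let $F$ be the set of pairs violated by $C^*$, and let $X$ be the set of pairs violated by $C$ but not by $C^*$.

**Lemma 1.** *For Algorithm 1, $\mathbb E|X|\le 2|F|$.*

*Proof.* Let $vw\in X$ be settled in a round with pivot $u$. A round never violates a pair containing its pivot, so $u\notin\{v,w\}$. One of $uv,uw$ lies in $F$: otherwise $N(u)$ and the cluster of $u$ in $C^*$ would contain the same nonempty subset of $\{v,w\}$, and $C$ and $C^*$ would treat $vw$ alike. Name the vertices so that $uv\in F$, and *charge* $vw$ to the ordered pair $(u,v)$. Note that $w\in N(u)\cup N(v)$: if $w\notin N(u)$, then $C$ separates the violated pair $vw$, which is therefore positive.

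Now fix one of the $2|F|$ ordered pairs $(u,v)$ with $uv\in F$. While $u,v\in R$, the pivots that would settle $uv$ are exactly the vertices of

$$S=R\cap\big(N(u)\cup N(v)\big).$$

Hence, conditioned on the set $R$ at the start of the round that settles $uv$, the pivot of that round is uniform on $S$. The pair $(u,v)$ can be charged only in this round, and only if the pivot is $u$, which has probability $1/|S|$. It then receives at most $|S|$ charges, at most one for each $w\in S$. Its expected number of charges is thus at most $1$. □

**Approximation guarantees.** The main theorem of [10] now follows.

**Theorem 1.** *Algorithm 1 satisfies $\mathbb E[\bar\ell(C)]\le 5\,\mathrm{OPT}-4K$. In particular, it is an expected 5-approximation for Problem 1 whenever $K\ge0$.*

*Proof.* By Equation (1), violating a pair $e$ adds $\delta_e\le M$ to the loss, and $\mathrm{OPT}-K\ge M|F|/2$. Therefore

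$$\mathbb E[\bar\ell(C)]-\mathrm{OPT}\;\le\; M\,\mathbb E|X|\;\le\;2M|F|\;\le\;4(\mathrm{OPT}-K).\qquad\square$$

The constant cannot be improved. This is shown by a weighted version of the usual tight example for pivoting, a clique minus an edge (see, e.g., [4]).

**Example 1.** *Take a complete graph on $n\ge 3$ vertices and $M=1$. Let $a_{st}=b_{st}=1/2$ for one pair $st$, and $a_e=1-\varepsilon$, $b_e=0$ for all other pairs, so that $K\ge0$. The loss of a single cluster tends to $1/2$ as $\varepsilon\to0$. MIL always loses $1/2$ on $st$. With probability $2/n$ its first pivot is $s$ or $t$, and it then separates $n-2$ positive pairs, losing $1$ on each. The limiting ratio is thus at least $5-8/n$.*

**Stronger approximation guarantees.** Theorem 6 of [10] gives factor 2 if $K\ge0$ and $0\le a_e-b_e\le M/2$ for all pairs. To obtain it, we keep the second sum of Equation (1), which the previous proof discarded.

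**Theorem 2.** *If $\delta_e\le D\le M$ for all pairs $e$, then Algorithm 1 satisfies*

$$\mathbb E[\bar\ell(C)]-\mathrm{OPT}\le\frac{4D}{3M-2D}\,(\mathrm{OPT}-K).$$

*In particular, it is an expected 2-approximation whenever $K\ge0$ and $|a_e-b_e|\le M/2$ for all $e$.*

*Proof.* Let $x=\mathbb E|X|$. The left-hand side is at most $Dx$. There are at least $x/2$ pairs in $F$, by Lemma 1, and at least $x$ pairs outside $F$, since $X$ is always disjoint from $F$. Equation (1) then gives

$$\mathrm{OPT}-K\ge\frac x2\cdot\frac M2+x\cdot\frac{M-D}{2}=\frac{3M-2D}{4}\,x.\qquad\square$$

**Relation with correlation-clustering theory.** Take $M=1$ and $a_e+b_e=1$ for all pairs. Then $K=0$, and $\bar\ell$ is the correlation-clustering objective under the probability constraint. Theorem 1 therefore contains the factor-5 theorem of [1] on which [10] relies. The unweighted factor 3 follows as well, since $C$ violates at most $|F|+|X|$ pairs.

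Table 1 compares the two complete proofs. The triple $u,v,w$ behind each of our charges is a bad triangle, but the argument only needs $w\in S$. The set that bounds the number of charges is then the same set from which the pivot is drawn, and its size cancels.

**Table 1: Steps of the earlier proof and their replacements**

| Proof in [10] with [1] | This work |
|---|---|
| Auxiliary instance and transfer of the ratio | Equation (1) |
| An event per bad triangle, and a fractional packing of their probabilities | One conditional probability, $1/\lvert S\rvert$ |
| Splitting both costs into triangle terms and residual terms | Not needed |
| A weighted inequality on each bad triangle | $0\le\delta_e\le M$ on each pair |
| For factor 2, a triangle inequality for the weights and a second bound on each bad triangle | The second sum of Equation (1) |

We neither use nor reprove the factor-2 theorem of [1] for general weights obeying the triangle inequality, which [10] quotes on the way to its Theorem 6.

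### 4.2 Degree-based pivot sampling

The D-MIL algorithm [10] changes Line 3 of Algorithm 1: it draws $u$ with probability proportional to $d_R(u)$, the number of neighbors of $u$ in $R$ with respect to $E$. Once $R$ spans no edge, the remaining vertices become singletons.

The vertices of a triangle are no longer equally likely pivots, so the analysis of [1] does not apply as it stands. Our charging rule, however, does not depend on how pivots are drawn. Only the count of charges has to be redone (proof in *Appendix A*).

**Theorem 3.** *D-MIL satisfies $\mathbb E[\bar\ell(C)]\le 11\,\mathrm{OPT}-8K$. In particular, it is an expected 11-approximation for Problem 1 whenever $K\ge0$.*

## 5 CONCLUSIONS

We proved both approximation guarantees of MIL by looking only at the round that settles a single pair. The argument also removed the sign assumption from the factor-2 guarantee and gave a constant factor for D-MIL.

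The factor 5 is tight for MIL. We leave open the best constant for D-MIL, and the best constant in Theorem 2 when $0<D<M$.

## A PROOF OF THEOREM 3

Lemma 1 used the fact, familiar from min-wise hashing [8], that the first element drawn from a union of two sets is uniform on that union. Under D-MIL this fails, so we treat vertices of high and low degree separately.

Define $F$, $X$ and the charges as in Lemma 1. The final singleton stage settles only non-edges and violates none of them, so it creates no charge. Call $w\in R$ *heavy* if $d_R(w)\ge(|R|-1)/2$, and *light* otherwise. A pair $vw$ charged to $(u,v)$ is called heavy or light according to the status of $w$ at the start of the round of the charge.

*Heavy pairs.* Fix $(u,v)$ with $uv\in F$, condition on $R$ as in Lemma 1, and let $h$ be the number of heavy vertices in $S$. If $h=0$, no heavy pair is charged to $(u,v)$. Otherwise at most $h$ are, and only when the pivot is $u$. This has conditional probability

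$$\frac{d_R(u)}{\sum_{w\in S}d_R(w)}\le\frac{|R|-1}{h(|R|-1)/2}=\frac2h.$$

So each ordered pair receives at most $2$ heavy charges in expectation, and the expected number of heavy pairs is at most $4|F|$.

*Light pairs.* Fix a vertex $w$ that is light at some point, and let $R$ be the first remaining set in which it is light. Every edge $vw\in E$ that is light on account of $w$ has $v\in R$. The number of such edges is thus at most $d_R(w)<|R|-1-d_R(w)$, which is at most the number of non-edges at $w$. Summing over $w$, at most $2|\overline E|$ light pairs belong to $E$. Light pairs outside $E$ have $\delta_e=0$ and add no loss.

Equation (1) gives $M|F|\le2(\mathrm{OPT}-K)$. Also $M|\overline E|\le\mathrm{OPT}$, because every non-edge loses $M$ and no pair has negative loss. Hence

$$\mathbb E[\bar\ell(C)]-\mathrm{OPT}\le\mathbb E\sum_{e\in X}\delta_e\le4M|F|+2M|\overline E|\le8(\mathrm{OPT}-K)+2\,\mathrm{OPT}.\qquad\square$$
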